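\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\paradot}[1]{\medskip\noindent{\bf\boldmath #1.}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\bf E}}
\newcommand{\LR}{{\rm LR}}
\newcommand{\K}{{\cal K}}
\newcommand{\J}{{\cal J}}
\newcommand{\dist}{{\rm D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
The Bootstrap Loss Rank Can Select\\ Any Number of Clusters
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\cite{TH} proposed to choose the number of clusters by minimizing the bootstrap loss rank, the proportion of resamples whose within-cluster loss does not exceed that of the data. We determine limits to what can be proved about this rule. Let the loss be the minimum over partitions of either the within-cluster sum of pairwise squared distances or the $K$-means objective, and fix a finite set of at least two candidates. In dimension $d\ge2$, for \emph{each} candidate, the distributions under which it is selected with probability tending to one are dense in the quadratic Wasserstein metric. Consequently the rule fails to converge on a residual set of distributions. If a single cluster is not a candidate, the density theorem holds for every resampling scheme that obeys the bootstrap central limit theorem at a rate of at most $\sqrt n$. We also compute loss ranks to second order for bounded, widely separated clusters of a common shape. For example, three or more equally weighted, equally spaced discs eventually lose to the one-cluster model, for every sufficiently large spacing.
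\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Bootstrap, cluster analysis, inconsistency, loss rank principle, model selection.
\end{quote}

\section{Introduction}

\paradot{Model selection by loss rank}
The loss rank principle of \cite{Hutter07} judges a model by how many fictitious data sets it fits at least as well as the observed one. In regression the fictitious data are weighted by Lebesgue measure, and the resulting criterion has good properties \citep{HT10}. \cite{TH} carried the principle over to unsupervised learning by taking the fictitious data to be bootstrap resamples. They applied it to the number of clusters and found it competitive in simulations with the index of \cite{CH}. We know of no theory for this clustering criterion. The present paper asks how much of the simulation evidence can be turned into a theorem.

\paradot{The criterion for clustering}
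Let $x_1,\dots,x_n$ be i.i.d.\ from a law $P$ on $\R^d$, with empirical measure $P_n$. For $\alpha\in\{0,1\}$ put
\begin{equation}\label{loss}
T_K(P_n)=n^{-1-\alpha}\min_{C_1,\dots,C_K}\ \sum_{k=1}^K|C_k|^\alpha\sum_{i\in C_k}|x_i-\bar x_k|^2 ,
\end{equation}
where the minimum is over partitions into at most $K$ classes and $\bar x_k$ is the mean of class $k$. For $\alpha=1$ the sum equals $\frac12\sum_k\sum_{i,j\in C_k}|x_i-x_j|^2$, which is the loss of \cite{TH} with squared Euclidean dissimilarity. For $\alpha=0$ it is the $K$-means objective. We treat both.

Let $P_n^*$ be the empirical measure of $N=N_n\to\infty$ draws with replacement from the data. The usual bootstrap has $N=n$. Writing ${\rm P}_R$ for probability over the resample given the data, the loss rank is
\begin{equation}\label{rank}
\LR_n(K)={\rm P}_R\big(T_K(P_n^*)\le T_K(P_n)\big).
\end{equation}
We write $\LR_n^<(K)$ for the same quantity with a strict inequality. The selected number $\hat K_n$ minimizes $\LR_n(K)$ over a finite candidate set $\K$.

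The difficulty with \eqref{rank} is that the resampled loss is centred near the observed loss whether the model fits well or badly. If the loss is locally smooth and its influence function is not constant, the rank tends to $\frac12$. The selection is then decided by terms of order $N^{-1/2}$, which do not measure fit. If two partitions tie for the optimum, the rank can stay above $\frac12$. We show that both effects can be controlled by arbitrarily small changes of $P$.

\paradot{Earlier work}
The closest results concern clustering stability. \cite{BLP} and \cite{BPS} showed that asymptotic stability reflects uniqueness of the optimal partition rather than correctness of $K$, and \cite{ST} studied the next order. We take from this work the idea that ties govern a resampling criterion. The behaviour of the bootstrap at a kink of a functional was analysed by \cite{Dumbgen}.

The normal quantile of \eqref{rank} is the bias correction of \cite{Efron87}. Its leading term, our formula \eqref{c}, is known for smooth functions of means \citep{DE,Hall}. We claim no novelty for that formula. We include a proof because cluster indicators are lattice variables, so the customary Cram\'er condition fails. Our category argument follows the pattern of \cite{Freedman}.

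The new results are as follows. For either loss in \eqref{loss}, the loss rank criterion
\begin{itemize}\itemsep=0ex
\item prefers one cluster to the true number in simple examples with arbitrarily large separation (Theorem \ref{sep} and Corollary \ref{examples});
\item can be made to select any prescribed candidate by an arbitrarily small Wasserstein perturbation of any distribution with finite second moment, if $d\ge2$ and $N=O(n)$ (Theorem \ref{dense});
\item fails in the same way under a large class of other resampling schemes, if the prescribed candidate is $1$ or if $1\notin\K$ (Theorem \ref{dense});
\item converges only on a meagre set of distributions, if $d\ge2$, $N=O(n)$ and $|\K|\ge2$ (Corollary \ref{baire}).
\end{itemize}

\section{The Loss Rank of Separated Clusters}

We first show that near a finitely supported law with a unique optimal partition, the optimal partition is stable. We then expand the rank of a smooth loss and apply the expansion to separated clusters.

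\subsection{Optimal partitions}

For a finite measure $\nu$ with mass $p$, mean $\mu$ and variance $v=p^{-1}\int|x-\mu|^2d\nu$, put
\[
J(\nu)=p^{1+\alpha}v,\qquad \varphi_\nu(x)=p^\alpha\big(|x-\mu|^2+\alpha v\big),
\]
and let $J(0)=0$. The \emph{cost} of a partition $\Pi$ under a law $Q$ is $T(Q,\Pi)=\sum_{A\in\Pi}J(Q|_A)$. When $Q$ is understood, $\varphi_A$ stands for $\varphi_{Q|_A}$. Direct computation gives
\begin{equation}\label{add}
J(\nu+t\delta_x)-J(\nu)=
\begin{cases}\dfrac{pt}{p+t}\,|x-\mu|^2,&\alpha=0,\\[1ex] t\,\varphi_\nu(x),&\alpha=1.\end{cases}
\end{equation}
This is nondecreasing and concave in $t\ge0$, and its derivative at $0$ is $\varphi_\nu(x)$.

Let $Q$ be finitely supported, and let $T_K(Q)$ be the least cost of a partition of its atoms into at most $K$ classes. Suppose atoms may also be divided among the classes. Round such a division by sending each atom, independently, to a class chosen in proportion to its shares. By concavity, applied to one atom at a time, the expected cost does not increase. Hence dividing atoms never helps, and this definition of $T_K$ agrees with \eqref{loss}. It also follows, by moving a small part of an atom, that in an optimal partition
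\begin{equation}\label{foc}
\varphi_A(x)\le\varphi_{A'}(x)\quad\text{for all classes $A,A'$ and all atoms $x\in A$.}
\end{equation}

\begin{lemma}\label{stable}
Let $P_0$ be finitely supported with at least $K$ atoms, and let its optimal partition $\Pi$ into at most $K$ classes be unique.
\begin{itemize}\itemsep=0ex
\item[(i)] $\Pi$ has exactly $K$ classes, and \eqref{foc} is strict for $A'\ne A$.
\item[(ii)] Let $\varphi_1,\dots,\varphi_K$ be the functions of these classes under $P_0$. Fix a compact set $\Omega$ containing the support of $P_0$, and $\eta>0$. If a finitely supported law $Q$ on $\Omega$ is close enough to $P_0$ in the weak topology, then the classes of any optimal partition of $Q$ can be numbered so that each atom $x$ of class $k$ satisfies $\varphi_k(x)\le\min_l\varphi_l(x)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With fewer than $K$ classes, some atom could be moved to a class of its own at no extra cost, contradicting uniqueness. Now move a fraction $t$ of an atom $x$ from $A$ to $A'$. The cost is concave in $t$, and it is strictly larger at $t=1$ than at $t=0$. So its derivative at $0$, a positive multiple of $\varphi_{A'}(x)-\varphi_A(x)$, is positive.

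(ii) Let $Q_j\to P_0$, and let $\nu_{j1},\dots,\nu_{jK}$ be the restrictions of $Q_j$ to the classes of an optimal partition. Along a subsequence $\nu_{jk}\to\nu_k$, with $\sum_k\nu_k=P_0$. Grouping the points of $Q_j$ by the class of the nearest atom of $P_0$ shows that $\limsup T_K(Q_j)\le T_K(P_0)$. Since $J$ is weakly continuous on measures on $\Omega$, the division $(\nu_k)$ is optimal. Every rounding of it that has positive probability is then optimal too. If an atom were divided, two such roundings would differ in that atom only, and they could not both be $\Pi$. So $(\nu_k)$ is $\Pi$, up to numbering. Therefore $\varphi_{\nu_{jk}}\to\varphi_k$ uniformly on $\Omega$, and \eqref{foc} for $Q_j$ gives the claim.
\end{proof}

\subsection{The rank of a smooth loss}

Let $T$ be any loss, and define its ranks $\LR_n$ and $\LR_n^<$ as in \eqref{rank}. We write $QZ=\int Z\,dQ$ and use the following condition.
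\begin{itemize}
\item[(S)] There are a bounded measurable map $Z$ from the support of $P$ to $\R^q$ and a function $H$, twice continuously differentiable near $z_0=PZ$, such that $T(Q)=H(QZ)$ for all finitely supported laws $Q$ on the support of $P$ with $QZ$ in a neighbourhood of $z_0$.
\end{itemize}
Put $a=\nabla H(z_0)$ and $\Gamma(s)=\frac12s^\top\nabla^2H(z_0)s$. The influence function is $\psi=a\cdot(Z-z_0)$, and $\sigma^2=P\psi^2$. Let $G$ be centred normal with the covariance of $Z$.

\begin{theorem}\label{expand}
Assume (S), and assume that $|Pe^{it\psi}|<1$ for all $t\neq0$. Then, almost surely, both $\LR_n$ and $\LR_n^<$ equal
\begin{equation}\label{c}
\frac12+\frac{c}{\sqrt{2\pi N}}+o(N^{-1/2}),\qquad
c=\frac{P\psi^3}{6\sigma^3}-\frac{\E[\Gamma(G)\mid a\cdot G=0]}{\sigma}.
\end{equation}
\end{theorem}

The conditional expectation equals $\E\Gamma(G)-\Gamma(P(\psi Z)/\sigma)$. The constant $c$ is unchanged if the loss is multiplied by a positive number or shifted. In particular, it does not register how small the loss is.

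\begin{proof}[Proof of the theorem]
Fix a data sequence along which the law of $Z$ under $P_n$ converges to its law under $P$. Let $\xi_1,\dots,\xi_N$ be the resampled values of $Z-P_nZ$, with characteristic function $\chi_n$. Put
\[
a_n=\nabla H(P_nZ),\qquad S=N^{-1/2}\sum_i\xi_i,\qquad L=\sum_ia_n\cdot\xi_i .
\]
The functions $\chi_n$ converge locally uniformly. So for $0<\delta<A$ and $u\in\R^q$ there is $\theta<1$ such that, for large $n$,
\begin{equation}\label{nonlat}
|\chi_n(ta_n+u/\sqrt N)|\le\theta\qquad(\delta\le|t|\le A).
\end{equation}

\emph{The linear term.} Esseen's argument \citep[XVI.4]{Feller} applies to this triangular array, as in \cite{Singh}. Use the smoothing inequality for $L/\sqrt N$ with cutoff $A\sqrt N$. For small $\delta$, frequencies up to $\delta\sqrt N$ contribute $O(1/N)$, because the summands are uniformly bounded and their variance tends to $\sigma^2$. The other frequencies contribute $o(N^{-1/2})$ by \eqref{nonlat}, and the smoothing error is at most $C/(A\sqrt N)$. Since $A$ is arbitrary,
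\begin{equation}\label{esseen}
{\rm P}_R(L\le0)=\frac12+\frac{P\psi^3}{6\sigma^3\sqrt{2\pi N}}+o(N^{-1/2}),
\end{equation}
and the same holds for ${\rm P}_R(L<0)$.

\emph{A local limit.} Let $\rho_n$ be $\sqrt N$ times the law of $(L,S)$. Let $\gamma$ be the law of $G$ given $a\cdot G=0$, and put $\rho=(2\pi\sigma^2)^{-1/2}\,{\rm Leb}\otimes\gamma$. We use the Fourier method of \citet[Ch.~10]{Breiman}. Suppose $f(y)=\int e^{ity}\hat f(t)\,dt$ is integrable, with $\hat f$ continuous and compactly supported. Then
\begin{align*}
\int f(y)e^{iu\cdot s}d\rho_n
&=\int\hat f(t/\sqrt N)\,\chi_n\big((ta_n+u)/\sqrt N\big)^Ndt\\
&\to\hat f(0)\int\E e^{i(ta+u)\cdot G}dt=\int f(y)e^{iu\cdot s}d\rho .
\end{align*}
Indeed, the integrand is dominated by $C_ue^{-t^2/C}$ for $|t|\le\delta\sqrt N$, and it is exponentially small elsewhere by \eqref{nonlat}. Apply this to $f_0(y)e^{iwy}$, $w\in\R$, where $f_0(y)=(\sin^2y+\sin^2(\sqrt2y))/y^2>0$. L\'evy's continuity theorem gives $f_0\rho_n\to f_0\rho$ weakly. Hence $\rho_n(E)\to\rho(E)$ for bounded Borel sets $E$ with $\rho$-null boundary.

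\emph{The quadratic term.} Write $N(T(P_n^*)-T(P_n))=L+Y$. By (S), for small $\delta$ we have $|Y|\le C|S|^2$ on $\{|S|\le\delta\sqrt N\}$. The complement of this event has exponentially small probability. For fixed $M$, we have $Y-\Gamma(S)\to0$ uniformly on $\{|S|\le M\}$. The local limit therefore gives
\[
\sqrt N\,\big[{\rm P}_R(L+Y\le0,\,|S|\le M)-{\rm P}_R(L\le0,\,|S|\le M)\big]
\to-\frac1{\sigma\sqrt{2\pi}}\int_{|s|\le M}\Gamma\,d\gamma,
\]
and likewise with strict inequalities.

On $\{j\le|S|<j+1,\ |S|\le\delta\sqrt N\}$, the signs of $L$ and $L+Y$ can differ only if $|L|\le C(j+1)^2$. Split the resample into two halves. One half must contribute at least $j/2$ to $|S|$, which has probability at most $Ce^{-j^2/C}$ by Hoeffding's inequality. Given that half, the Berry--Esseen theorem for the other half bounds the probability of $|L|\le C(j+1)^2$ by $C'(j+1)^2/\sqrt N$. The sum of these bounds over $j\ge M$, multiplied by $\sqrt N$, tends to $0$ as $M\to\infty$, uniformly in $n$. Together with \eqref{esseen} this proves \eqref{c}.
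\end{proof}

\paradot{The constant of a partition}
Let $P$ have bounded support. Let $\Pi=\{A_1,\dots,A_K\}$ have class masses $p_k>0$, means $\mu_k$ and variances $v_k$. Take
\[
Z=\big(I_{A_k},\ (x-\mu_k)I_{A_k},\ |x-\mu_k|^2I_{A_k}\big)_{k\le K},
\]
with coordinates $(\pi_k,m_k,s_k)$. Then $T(Q,\Pi)=H(QZ)$ for $H=\sum_k\pi_k^\alpha(s_k-|m_k|^2/\pi_k)$. Differentiation gives
\begin{equation}\label{psi}
\psi=\varphi_{A_k}-(1+\alpha)T(P,\Pi)\ \text{ on }A_k,\qquad
\Gamma=\sum_k\big(\alpha\,\pi_ks_k-p_k^{\alpha-1}|m_k|^2\big),
\end{equation}
and $\E\Gamma(G)=-\sum_kp_k^{2\alpha}v_k$. We denote the constant in \eqref{c} by $c(P,\Pi)$. It is defined whenever $\sigma>0$, and it is continuous in the moments of the classes. If $P$ has an absolutely continuous component, so does the law of $\psi$, and the nonlattice condition holds.

For the one-class partition of the law of a random vector $X$, both values of $\alpha$ give
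\begin{equation}\label{cone}
c(X)=\frac{\E(\ell-v)^3}{6\tau^3}+\frac{v-|g|^2/\tau^2}{\tau},
\end{equation}
where $\ell=|X-\E X|^2$, $v=\E\ell$, $\tau^2={\rm Var}\,\ell$ and $g=\E[\ell\,(X-\E X)]$. This quantity is invariant under translation and scaling.

\subsection{Separated clusters and examples}

Let $X=\Delta U+V$ with $U$ and $V$ independent. The vector $U$ takes $K_0\ge2$ values, the centres, with positive probabilities, the weights. The vector $V$ is bounded and has a density. It describes the common shape of the clusters.

\begin{theorem}\label{sep}
For all sufficiently large $\Delta$ the following hold.
\begin{itemize}
\item[(i)] For $K\in\{1,K_0\}$, almost surely $\LR_n(K)=\frac12+c_K/\sqrt{2\pi N}+o(N^{-1/2})$.
\item[(ii)] The constant $c_{K_0}$ does not depend on $\Delta$ or on the centres, and it is continuous in the weights. For equal weights,
\begin{equation}\label{cK}
c_{K_0}=c(V)+(1-\alpha)(K_0-1)\,v/\tau ,
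\end{equation}
with $v$ and $\tau$ computed from $V$. Further, $c_1=c(X)$, which tends to $c(U)$ as $\Delta\to\infty$ if $|U-\E U|$ is not constant.
\item[(iii)] If both ranks are estimated from the same $B=o(N)$ resamples, then the estimated rank of $K_0$ is strictly smaller than that of $1$ with probability at most $\frac12+o(1)$.
\end{itemize}
\end{theorem}

For the pairwise loss with equal weights, the criterion thus compares one scale-free functional at the shape $V$ and at the centres $U$. In the limit the separation plays no part. Part (iii) holds whatever the centres are. It covers the fixed value $B=200$ that \cite{TH} report for their other experiments.

The theorem also holds for any clustering algorithm that returns the true clusters whenever their empirical weights are near the true ones. By Lemma \ref{stable}, this includes the optimal $K$-means partition scored by the pairwise loss.

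\begin{proof}[Proof of the theorem]
Apply Lemma \ref{stable} to the law of $U$, whose optimal partition consists of singletons. For large $\Delta$, any finitely supported law on the support of $X/\Delta$ with nearly correct weights is optimally partitioned into the true clusters. So (S) holds for $T_{K_0}$. It holds trivially for $T_1$, and Theorem \ref{expand} gives (i).

For the true partition, the law of $Z$ involves neither $\Delta$ nor the centres. With equal weights, $\psi=K_0^{-\alpha}(\ell-v)$, where $\ell$ is the squared distance to the mean of the point's cluster. Hence $\sigma=K_0^{-\alpha}\tau$ and $\E\Gamma(G)=-K_0^{1-2\alpha}v$. The vector $P(\psi Z)/\sigma$ has $\pi_k=0$ and $m_k=g/(K_0\tau)$, so $\Gamma$ takes the value $-K_0^{-\alpha}|g|^2/\tau^2$ there. This gives \eqref{cK}. The limit of $c_1$ follows from $c(X)=c(U+V/\Delta)$.

For (iii), condition on the data. The difference of the two counts is a sum of $B$ i.i.d.\ variables with values in $\{-1,0,1\}$. By (i), the probabilities of $+1$ and $-1$ differ by $O(N^{-1/2})$. On some cluster the two influence functions are quadratics with different centres, so they are linearly independent. By the bootstrap central limit theorem, both probabilities therefore have a positive limit. The law of each variable is then within $\chi^2$-divergence $O(1/N)$ of a symmetric law. Since $B=o(N)$, the law of the sum is within total variation $o(1)$ of a symmetric law.
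\end{proof}

\begin{corollary}\label{examples}
In each of the following cases, for all sufficiently large $\Delta$, almost surely $\LR_n(1)<\LR_n(K_0)$ for all large $n$.
\begin{itemize}\itemsep=0ex
\item[(a)] There are $K_0\ge3$ equally weighted, equally spaced centres on a line, $V$ is uniform on a disc in $\R^2$, and $\alpha\in\{0,1\}$.
\item[(b)] There are $K_0\ge4$ such centres, $V$ is any bounded vector with a density in any dimension, and $\alpha=0$.
\item[(c)] There are two centres with unequal weights sufficiently close to $\frac12$, $V$ is uniform on a disc in $\R^2$, and $\alpha\in\{0,1\}$.
\end{itemize}
\end{corollary}

\begin{proof}
For $K$ equally weighted points with unit spacing, $g=0$ and
\[
v=\frac{K^2-1}{12},\qquad \tau^2=\frac{(K^2-1)(K^2-4)}{180},\qquad \E(\ell-v)^3=\frac{(K^2-16)\tau^2}{21}.
\]
Therefore
\[
c(U)=\frac{\sqrt5\,(23K^2-53)}{42\sqrt{(K^2-1)(K^2-4)}} .
\]
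This decreases for $K\ge3$. It equals $11/(6\sqrt2)<1.3$ at $K=3$ and $5/4$ at $K=4$. For a disc, $\ell$ is uniform on an interval starting at $0$ and $g=0$, so $c(V)=\sqrt3$. This proves (a).

For (b), the Cauchy--Schwarz inequality gives $|g|^2\le v\tau^2$ and $\E\ell^3\,\E\ell\ge(\E\ell^2)^2$. With $r=\tau/v$, the second bound reads $\E(\ell-v)^3/\tau^3\ge r-1/r$. By \eqref{cK},
\[
c_{K_0}\ge\frac{r-1/r}6+\frac{K_0-1}r\ge\frac{\sqrt{6K_0-7}}3\ge\frac{\sqrt{17}}3>\frac54 .
\]

For (c), let the weights be $p$ and $1-p$. Then $\ell$ is an affine function of $U$, so $|g|^2=v\tau^2$ and $c(U)=|1-2p|/(6\sqrt{p(1-p)})$. This tends to $0$ as $p\to\frac12$, while $c_2\to(2-\alpha)\sqrt3$.
\end{proof}

In the two-cluster and four-cluster simulations of \cite{TH}, the centres are equidistant from their mean. That is exactly the exceptional case in Theorem \ref{sep}(ii). Case (c) shows what happens at large separation when the two weights are slightly unbalanced.

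\section{Every Number of Clusters Can Be Selected}

One might hope to rescue the criterion by excluding $K=1$, by changing the resampling scheme, or by restricting attention to a neighbourhood of a favourable distribution. This section rules out these remedies.

Let $\dist$ be the quadratic Wasserstein distance on laws with finite second moment. It is the natural metric here. The square root of the optimal $K$-means distortion of $P$ is the $\dist$-distance from $P$ to the laws with at most $K$ atoms. So a small perturbation in $\dist$ leaves all these distortions nearly unchanged.

Call a resampling scheme \emph{regular} if $P_n^*$ is a random probability measure on the data points and there are numbers $r_n\to\infty$, $r_n=O(\sqrt n)$, with the following property. For every bounded measurable $Z$, the conditional law of $r_n(P_n^*-P_n)Z$ converges in probability to the centred normal law with the covariance of $Z$. Examples are resampling with replacement with $N=O(n)$, subsampling a growing number of points that is at most a fixed proper fraction of $n$, and the exchangeably weighted bootstraps of \cite{PW}.

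\begin{theorem}\label{dense}
Let $d\ge2$ and $\alpha\in\{0,1\}$. Let $\K$ be a finite set of positive integers and $K^*\in\K$. For every law $P$ with finite second moment and every $\eta>0$ there is a compactly supported law $P'$ with $\dist(P,P')<\eta$ such that, for data from $P'$,
\begin{equation}\label{win}
{\rm P}\big(\LR_n(K^*)<\LR_n^<(K)\ \text{ for all }K\in\K\setminus\{K^*\}\big)\to1
\end{equation}
in each of the following cases:
\begin{itemize}\itemsep=0ex
\item[(a)] resampling is with replacement and $N=O(n)$;
\item[(b)] the scheme is any regular one, and $K^*=1$ or $1\notin\K$.
\end{itemize}
In case (b), $K^*$ is also selected with probability tending to one if the ranks are estimated from $B\to\infty$ resamples.
\end{theorem}

The law $P'$ does not depend on the scheme. The starting law $P$ may consist of $K_0\ne K^*$ clusters, as well separated as one likes. The construction uses exact ties, but the failure is not confined to an exceptional set of laws.

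\begin{corollary}\label{baire}
Let $d\ge2$, $\alpha\in\{0,1\}$ and $|\K|\ge2$, and resample with replacement with a given sequence $N\to\infty$, $N=O(n)$. For all $P$ in a dense $G_\delta$ subset of the Wasserstein space,
\[
\limsup_{n\to\infty}{\rm P}(\hat K_n=K)=1\qquad\text{for every }K\in\K .
\]
In particular, there is no nonempty open set of laws on which $\hat K_n$ converges in probability to a constant depending on the law.
\end{corollary}

\begin{proof}
For fixed $n$ there are finitely many resamples, and their losses are continuous in the data. So $\LR_n(K)$ is upper semicontinuous in the data and $\LR^<_n(K)$ is lower semicontinuous. Hence the event in \eqref{win} is open in $(\R^d)^n$, and its probability is lower semicontinuous in $P$. The set of laws for which this probability exceeds $1-1/j$ for some $n\ge j$ is therefore open. It is dense by Theorem \ref{dense}. Intersect these sets over $j$ and $K^*$, and apply Baire's theorem in the complete Wasserstein space.
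\end{proof}

\subsection{Generic laws}

Call a finitely supported law with at least $\max\K$ atoms \emph{generic} if it has the following properties.
\begin{itemize}\itemsep=0ex
\item[(G1)] Distinct nonempty sets of atoms have distinct masses and distinct means.
\item[(G2)] Distinct partitions of the atoms have distinct costs.
\item[(G3)] If $\{A_1,A_2\}\ne\{A_3,A_4\}$ are two pairs of disjoint nonempty sets of atoms, then $\{\varphi_{A_1}=\varphi_{A_2}\}\cap\{\varphi_{A_3}=\varphi_{A_4}\}$ lies in a sphere or affine subspace of dimension at most $d-2$.
\end{itemize}

\begin{lemma}\label{generic}
Let $d\ge2$. A finitely supported law with at least $\max\K$ atoms can be made generic by an arbitrarily small change of its weights and positions.
\end{lemma}

\begin{proof}
Choose weights $w_i$ with distinct subset sums. We check that almost all positions $y_i$ then work. Write $p_A$ and $\mu_A$ for the mass and mean of a set $A$ of atoms. The means $\mu_A$ are distinct linear functions of the positions, which gives (G1). The cost of a partition is the quadratic form $\sum_Ap_A^{\alpha-1}\sum_{i<j\in A}w_iw_j|y_i-y_j|^2$. Its cross terms determine the partition, which gives (G2).

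For $\alpha=0$, the set $\{\varphi_{A_1}=\varphi_{A_2}\}$ is a hyperplane with normal $\mu_{A_1}-\mu_{A_2}$. For $\alpha=1$, it is a sphere, possibly degenerate or empty, with centre $(p_{A_1}\mu_{A_1}-p_{A_2}\mu_{A_2})/(p_{A_1}-p_{A_2})$. In both cases this vector has the form $\sum_i\theta_iy_i$, and the signs of the $\theta_i$ determine the pair $\{A_1,A_2\}$. Different pairs thus have linearly independent coefficient vectors. For almost all positions the two normals are not parallel, or the two centres differ, respectively. This gives (G3).
\end{proof}

The next lemma deals with $K=1$, where ties are impossible. Two remote points of small mass will dominate the skewness term in \eqref{c}. Let $\Pi_1$ denote the one-class partition.

\begin{lemma}\label{outlier}
Let $d\ge2$, $K^*\ge2$, and let $P_0$ be generic. Arbitrarily close to $P_0$ in $\dist$ there is a generic law $P_1$ whose optimal $K^*$-partition $\Pi^*$ satisfies $c(P_1,\Pi^*)<c(P_1,\Pi_1)$, both constants being defined.
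\end{lemma}

\begin{proof}
Translate so that $P_0$ has mean zero. Let $\Pi$ be its optimal $K^*$-partition, with masses $p_k$, means $\mu_k$ and functions $\varphi_k$. Put $\kappa=\min_kp_k^\alpha$ and
\[
h(u)=\max\{\mu_k\cdot u:\ p_k^\alpha=\kappa\}.
\]
By (G1), no $\mu_k$ is zero. So $h$ is the support function of a polytope other than $\{0\}$, and since $d\ge2$ it is not constant on the unit sphere. Choose unit vectors $u_1,u_2$ and $\lambda>1$ with
\[
\beta:=h(u_2)-\lambda h(u_1)>0 .
\]
For large $R$ put $y_1=Ru_1$, $y_2=\lambda Ru_2$, $w=R^{-5/2}$ and
\[
P_{(R)}=(1-2w)P_0+w(\delta_{y_1}+\delta_{y_2}).
\]
Then $\dist(P_{(R)},P_0)^2=O(wR^2)\to0$.

Let $\Pi'$ be any optimal $K^*$-partition of $P_{(R)}$. Its cost is at most $T(P_0,\Pi)+O(wR^2)$. Deleting the two new atoms cannot increase the cost, by \eqref{add}. So by (G2), for large $R$ the partition $\Pi'$ agrees with $\Pi$ on the old atoms. Its class masses, means and variances differ from those of $\Pi$ by $O(w)$, $O(wR)$ and $O(wR^2)$. Its functions therefore differ from the $\varphi_k$ by $o(1)$ on $\{|y|\le\lambda R\}$. By \eqref{foc} and \eqref{psi}, its influence function is $O(1)$ at the old atoms, and
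\[
b_j:=\psi(y_j)=\min_k\varphi_k(y_j)+O(1)=\kappa\big(|y_j|^2-2|y_j|h(u_j)\big)+O(1).
\]
Hence
\[
\frac{b_2}{b_1}=\lambda^2-\frac{2\lambda\beta}R+O(R^{-2}).
\]
Also $\sigma^2=w(b_1^2+b_2^2)+O(1)$, which is of order $R^{3/2}$, and $P_{(R)}\psi^3=w(b_1^3+b_2^3)+O(1)$.

Conditioning a centred normal vector on $a\cdot G=0$ keeps it centred and does not increase variances. So \eqref{psi} and the Cauchy--Schwarz inequality bound the conditional expectation in \eqref{c} by $O(1+\sqrt wR^2)=O(\sigma)$. With $f(t)=(1+t^3)/(1+t^2)^{3/2}$ we obtain
\[
c(P_{(R)},\Pi')=\tfrac16R^{5/4}f(b_2/b_1)+O(1).
\]
The same computation applies to $\Pi_1$, with $h=0$ and hence $\beta=0$. Since $f'(t)=3t(t-1)(1+t^2)^{-5/2}>0$ for $t>1$,
\[
c(P_{(R)},\Pi_1)-c(P_{(R)},\Pi')=\tfrac13\lambda\beta f'(\lambda^2)R^{1/4}+O(1)\to\infty .
\]
Fix a large $R$, and make $P_{(R)}$ generic by Lemma \ref{generic}. If the change is small enough, the new optimal partition is one of the partitions $\Pi'$, and the strict inequality persists by continuity.
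\end{proof}

\subsection{Proof of Theorem \ref{dense}}

Finitely supported laws are dense, so Lemma \ref{generic} gives a generic law $P_1$ with $\dist(P,P_1)<\eta/2$. If $K^*\ge2$, choose it to satisfy Lemma \ref{outlier} as well. Let $\Pi_K$ be its optimal $K$-partition, and put $\J=\K\setminus\{1,K^*\}$. We add one light point for each $K\in\J$, placed so that the optimal $K$-partition is tied while the optimal $K^*$-partition is not.

\paradot{Step 1: where to put the points}
Fix $K\in\J$. Since $\Pi_K\ne\Pi_{K^*}$, some class $A_K$ of $\Pi_K$ is not a class of $\Pi_{K^*}$. Define
\[
g_K=\varphi_{A_K}-\min_{A\in\Pi_K,\ A\ne A_K}\varphi_A .
\]
By Lemma \ref{stable}(i), $g_K$ is negative near the atoms in $A_K$ and positive near the other atoms. We use three sets:
\begin{itemize}\itemsep=0ex
\item $E$ is the union of the sets $\{\varphi_{A_K}=\varphi_A\}$ over the other classes $A$ of $\Pi_K$;
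\item $E^*$ is the union of the sets $\{\varphi_A=\varphi_{A'}\}$ over pairs of distinct classes of $\Pi_{K^*}$;
\item $F$ is the finite set of all atoms of $P_1$, all class means of the partitions $\Pi_L$ with $L\in\K$, and the points $z_L$ already chosen for other $L\in\J$.
\end{itemize}

Choose $y\notin E\cup F$ with $g_K(y)<0$. By (G3), the lines through $y$ that meet $(E\cap E^*)\cup F$ cover a Lebesgue null set. Choose $y'$ outside this null set with $g_K(y')>0$. The segment from $y$ to $y'$ meets $E$ in finitely many points, so $g_K$ passes from negative to positive at one of them, say $z_K$. By construction $z_K\notin E^*\cup F$.

Once all $z_K$ are chosen, take short, pairwise disjoint pieces $\gamma_K:[-1,1]\to\R^d$ of these segments around the $z_K$. They can be taken to avoid $E^*$, the atoms and the class means, and to satisfy
\begin{equation}\label{signs}
g_K(\gamma_K(-1))<0<g_K(\gamma_K(1)).
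\end{equation}
Since $\gamma_K$ is connected and avoids $E^*$, a single class of $\Pi_{K^*}$ has the smallest function $\varphi_A$ along all of $\gamma_K$, with a positive margin.

\paradot{Step 2: simultaneous ties}
For small $\eps>0$, let $P_1^\eps$ be obtained by spreading each atom of $P_1$ uniformly over the ball of radius $\eps$ around it. For $t\in[-1,1]^\J$ put
\[
P_{\eps,t}=\Big(1-\sum_{K\in\J}\eps^K\Big)P_1^\eps+\sum_{K\in\J}\eps^K\delta_{\gamma_K(t_K)} .
\]
Its support consists of disjoint \emph{pieces}, namely the balls and the added points. An \emph{extension} of $\Pi_K$ is a partition of the pieces that groups the balls as $\Pi_K$ groups the atoms and puts each added point into one of these $K$ classes.

For $K\in\J$, let $\Phi_K(t)$ be the least cost under $P_{\eps,t}$ of an extension of $\Pi_K$ that puts $\gamma_K(t_K)$ into $A_K$, minus the least cost of an extension that puts it elsewhere. This is continuous in $t$. By \eqref{add}, however the other points are placed, adding this point to a class $A$ costs $\eps^K(\varphi_A(\gamma_K(t_K))+o(1))$ as $\eps\to0$. Thus
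\[
\Phi_K(t)=\eps^K\big(g_K(\gamma_K(t_K))+o(1)\big)
\]
uniformly in $t$. By \eqref{signs}, for small $\eps$ each $\Phi_K$ is negative on the face $t_K=-1$ and positive on the face $t_K=1$. The Poincar\'e--Miranda theorem \citep{Kulpa} states that continuous functions with these signs have a common zero in the cube. Let $t$ be such a zero and set $P'=P_{\eps,t}$. If $\J$ is empty, $P'=P_1^\eps$.

For small $\eps$ we have $\dist(P,P')<\eta$, and the following properties hold.
\begin{itemize}
\item[(P1)] Let $Q$ be a finitely supported law on the support of $P'$ whose masses on the pieces are within $\eps$ of those of $P'$. For each $K\in\K$, $T_K(Q)$ is the least cost under $Q$ of an extension of $\Pi_K$. For $K=K^*$ it is the cost of one fixed extension $\Pi^*$.
\item[(P2)] For each $K\in\J$, at least two extensions of $\Pi_K$ have least cost under $P'$.
\item[(P3)] For $K\in\J$, the influence functions under $P'$ of any two distinct extensions of $\Pi_K$ are linearly independent.
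\item[(P4)] If $K^*\ge2$, then $c(P',\Pi^*)<c(P',\Pi_1)$.
\end{itemize}
Property (P1) follows from Lemma \ref{stable} and the margin found in Step 1, because such $Q$ converge weakly to $P_1$ as $\eps\to0$. Property (P2) is the equation $\Phi_K(t)=0$. Property (P4) follows from Lemma \ref{outlier} by continuity.

To prove (P3), let $L\in\J$ be the least index whose point is placed differently in the two extensions. Let $A$ be the class that receives it in the first. The means of this class in the two extensions differ by
\[
\eps^L\big(\gamma_L(t_L)-\mu_A+o(1)\big)/p_A ,
\]
which is nonzero because $\gamma_L$ avoids the class means. On a ball of class $A$, the two influence functions are therefore nonconstant spherical quadratics with different centres, by \eqref{psi}. They cannot be proportional.

\paradot{Step 3: the ranks}
Take any regular scheme and data from $P'$. For an extension $\Pi$ put
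\[
D_\Pi=r_n\big(T(P_n^*,\Pi)-T(P_n,\Pi)\big).
\]
By the delta method, the joint conditional law of the $D_\Pi$ converges in probability to that of centred normal variables $G_\Pi$. Their covariances are those of the influence functions. Each variance is positive, since $P'$ has a density on the balls. By (P1), it follows that $\LR_n(K^*)\to\frac12$ in probability.

Now let $K\in\J$, and let ${\cal A}$ be the set of extensions of $\Pi_K$ with least cost under $P'$. By (P1) and the law of large numbers, with probability tending to one $T_K(P_n)=T(P_n,\hat\Pi)$ for some $\hat\Pi\in{\cal A}$. By (P2) we may choose $\Pi'\in{\cal A}\setminus\{\hat\Pi\}$. These two extensions have equal cost under $P'$, and $r_n=O(\sqrt n)$. So for each $\zeta>0$ there is $M$ such that, with probability at least $1-\zeta$ for large $n$,
\[
r_n\big(T(P_n,\Pi')-T(P_n,\hat\Pi)\big)\le M .
\]
On this event, $T_K(P_n^*)<T_K(P_n)$ as soon as $D_{\hat\Pi}<0$ or $D_{\Pi'}<-M$. Hence
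\[
\LR_n^<(K)\ \ge\ \frac12+\min_{\Pi\ne\tilde\Pi\in{\cal A}}{\rm P}\big(G_\Pi\ge0,\ G_{\tilde\Pi}<-M\big)-o_P(1).
\]
By (P3), each of these normal pairs has a positive density on the plane, so the minimum is positive. Since $\zeta$ is arbitrary, $\LR_n(K^*)<\LR_n^<(K)$ for all $K\in\J$ with probability tending to one.

In case (b) we have $\J=\K\setminus\{K^*\}$, which proves \eqref{win}. The gaps just found do not shrink with $n$, so they survive Monte Carlo errors of order $B^{-1/2}\to0$.

In case (a) it remains to compare $K^*\ge2$ with $K=1$. Add the indicators of the pieces to the vector $Z$. By (P1), condition (S) then holds for both $T_{K^*}$ and $T_1$. Theorem \ref{expand} and (P4) give $\LR_n(K^*)<\LR_n^<(1)$ for all large $n$, almost surely. \qed

\section{Conclusion}

For the two losses considered here, and in dimension at least two, the bootstrap loss rank has no consistency theorem on any nonempty Wasserstein-open set of distributions. This is so whichever definition of the true number of clusters one adopts, because every candidate is selected on a dense set. The examples of Section 2 show that the criterion also fails for ordinary, widely separated clusters, without exact ties or outliers.

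These results are asymptotic, and they do not contradict the small-sample figures of \cite{TH}. Theorem \ref{dense} assumes $d\ge2$ and a partition that minimizes the loss being ranked. We have not treated local search algorithms or the graphical model criterion of that paper. Nor do our arguments apply when the fictitious data come from an external reference distribution, as in the original loss rank principle or the gap statistic \citep{TWH}. Such a reference retains the size of the loss, which is the information that the bootstrap rank discards.

\end{document}
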